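\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\Net}{\textnormal{\texttt{GreedyNet}}}
\newcommand{\Trim}{\textnormal{\texttt{Trim}}}
\newcommand{\Main}{\textnormal{\texttt{Stable-$k$-Center}}}

\title{Fully Dynamic $k$-Center Clustering with Ratio Below $3.5$,\\ Constant Recourse and Near-Optimal Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{metric $k$-center} under point insertions and deletions, where an algorithm is judged by its \emph{approximation ratio}, its \emph{recourse} and its \emph{update time}. Bhattacharya, Costa, Farokhnejad, Lattanzi and Parotsidis~[ICML'25] maintain a $20$-approximation with $O(1)$ recourse and $O(k\log^5 n\log\Delta)$ update time, for $n$ points with aspect ratio $\Delta$. We lower the ratio to $2\sqrt3+\epsilon\approx 3.46+\epsilon$, with $O(1/\epsilon)$ recourse and $O(\epsilon^{-1}(k+\log n)\log n\log\Delta)$ update time. As in their result, the adversary is oblivious and the last two bounds are expected and amortized. Our approximation guarantee always holds. The algorithm does not sparsify the input. It rests on a property of greedy independent sets that share one order: if the sets for two nearby radii differ substantially, then either many centers can be saved by local changes, or the optimum stays large for many updates.
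\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering summarizes a dataset by a few representatives, each standing for the data close to it. In the \emph{$k$-center} problem, the data is a metric space $(V,d)$, the representatives form a set $S\subseteq V$ of at most $k$ \emph{centers}, and the cost to be minimized is $\cl(S,V):=\max_{x\in V}d(x,S)$.

\medskip\noindent\textbf{The dynamic setting:}
When points are inserted into and deleted from $V$, the centers have to follow. Three quantities describe how well an algorithm does this: (I) the \emph{approximation ratio} of $S$, (II) the \emph{update time} spent on an insertion or deletion, and (III) the \emph{recourse}, which counts the points that enter or leave $S$ in an update.

\medskip\noindent\textbf{The state-of-the-art for dynamic $k$-center:}
The static problem has a $2$-approximation \cite{Gon85,HS86}, and any smaller ratio is NP-hard \cite{HN79}. Bateni et al.~\cite{BEFHJMW23} maintain a $(2+\epsilon)$-approximation in $\tilde O(k/\epsilon)$ update time and show that $\Omega(k)$ time is necessary.\footnote{We use $\tilde O(\cdot)$ to suppress factors polynomial in $\log n$ and $\log\Delta$.} Their solution may be replaced entirely in a single update. The algorithms of \cite{LHGRJ24,FS25} have constant ratio and constant worst-case recourse, but their update time is polynomial in $n$. The algorithm of \cite{BCGLP24} has $\tilde O(k)$ update time and $\tilde O(1)$ recourse, with ratio $O(\log n\log k)$.

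Bhattacharya, Costa, Farokhnejad, Lattanzi and Parotsidis \cite{BCFLP25} were the first to combine constant ratio, constant recourse and $\tilde O(k)$ update time. Against an oblivious adversary, they maintain a $20$-approximation with high probability, with $O(1)$ expected amortized recourse and $O(k\log^5n\log\Delta)$ expected amortized update time. Grilnberger and Skarlatos \cite{GS26a} later obtained an $O(1)$-approximation with worst-case bounds against an adaptive adversary. As far as we know, $20$ is the smallest ratio stated in the literature for constant recourse and $\tilde O(k)$ update time.

Both algorithms first shrink the input to $\tilde O(k)$ points and then cluster those points. The sparsifiers alone are analyzed with ratios $4$ and $8$, respectively. Even if each of the two stages had radius only twice the optimum, adding the radii would give a ratio of $4$. This raises the following question.

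\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\textbf{Q: Is an approximation ratio below $4$ compatible with $O(1)$ recourse and $\tilde O(k)$ update time?}}}
\end{center}

\noindent\textbf{Our contribution:}
We show that it is.

\begin{theorem}[informal]
A $3.5$-approximate solution to fully dynamic $k$-center can be maintained with $O(1)$ recourse and $O((k+\log n)\log n\log\Delta)$ update time.
\end{theorem}

This improves both the ratio and the update time in the main theorem of \cite{BCFLP25}, in the same model. The update time matches that of \cite{BEFHJMW23}, which comes with no recourse guarantee. We do not obtain the worst-case bounds or the robustness to adaptive adversaries of \cite{GS26a}. Table~\ref{tab} in Appendix~\ref{app:table} compares these results.

\medskip\noindent\textbf{Related work:}
Fully dynamic $k$-center with $\tilde O(k^2)$ update time goes back to \cite{CGS18}, and the study of recourse in $k$-clustering to \cite{LV17}. The best ratio attainable with one swap per insertion is investigated in \cite{GS26b}. Buchbinder, Levin and Yang \cite{BLY25} compete with the recourse of an offline algorithm while opening slightly more than $k$ centers. For $k$-median, see \cite{BCLP23,BCF25,Fan26}.

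\subsection{Technical Overview}

\noindent\textbf{The algorithm of \cite{BEFHJMW23}:}
Following Hochbaum and Shmoys \cite{HS86}, this algorithm keeps a maximal independent set of the threshold graph for each radius in a geometric sequence. It reports the first of these sets that has at most $k$ points. The sets are built greedily in a random order, and we call them \emph{nets}. Each net changes by at most one point per update in expectation \cite{CHK16}, so the large recourse comes from switching between radii. The remedy in \cite{BCFLP25} is to compute each net inside the previous one, which makes the covering radii add up. We compute every net on all of $V$, and relate the nets only by giving them \emph{the same random order}.

\medskip\noindent\textbf{Obtaining a good ratio:}
Suppose that we know the optimum to be at least about $a/2$. Let $A$ and $K$ be the nets of radii $a$ and $\sqrt3a$. If $|K|\le k$, then $K$ has ratio about $2\sqrt3$. If $|K|=k+j$ with $j>0$, then the optimum exceeds $\sqrt3a/2$, and the same ratio allows a cost of $3a$. It is then enough to cover $A$ within distance $2a$. We use this freedom to try to save $j$ centers by changing $O(j)$ points of $K$.

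\medskip\noindent\textbf{Obtaining good recourse:}
If the attempt fails, we move to the net $K'$ of the next radius. Here the common order helps: every point of $A$ that is missing from $K$ or $K'$ has a point of $A\cup K\cup K'$ at distance in $(a,2a]$. If few centers can be saved, then these neighbors yield a set of $k+\Omega(|K\oplus K'|)$ points at pairwise distances greater than $a$. The optimum therefore exceeds $a/2$ for the next $\Omega(|K\oplus K'|)$ updates. We need not move back during these updates, and they pay for the move. A more careful charging argument lets each update pay for only $O(1/\epsilon)$ radii, so the recourse does not depend on $\Delta$. The formal result is as follows.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1]$, a $(2\sqrt3+\epsilon)$-approximate solution to fully dynamic $k$-center can be maintained against an oblivious adversary with $O(1/\epsilon)$ expected amortized recourse and $O(\epsilon^{-1}(k+\log n)\log n\log\Delta)$ expected amortized update time. The approximation guarantee holds after every update, for every outcome of the random choices.
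\end{theorem}

\begin{remark}
Our lower bounds on the optimum use only the diameters of clusters. Hence the same ratio holds against an optimum that may place its centers anywhere in a metric space containing $V$. Our own centers always belong to the current set $V$.
\end{remark}

\subsection{Preliminaries and Notations}\label{sec:prel}

The set $V$ starts empty and undergoes $T$ updates, which are fixed in advance. A reinserted point counts as a new point. We have $|V|\le n$ at all times, where $n\ge\max\{k,2\}$, and a distance can be queried in constant time. As in \cite{BCFLP25}, bounds on the non-zero distances are known. We scale them to lie in $[1,\Delta]$, with $\Delta\ge2$.

We write $\Opt$ for the optimal cost, $\cl(S)$ for $\cl(S,V)$, $\oplus$ for symmetric difference, and $y^+$ for $\max\{y,0\}$. The value of an object $U$ at \emph{time $t$}, meaning after update $t$ has been handled, is $U^{(t)}$. For a set $U$, we let $\delta_t(U):=U^{(t-1)}\oplus U^{(t)}$.

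\begin{definition}[Partition Number]
A set is \emph{$r$-separated} if any two of its points are at distance greater than $r$. The \emph{partition number} $\chi(r)$ is the least number of parts in a partition of $V$ into sets of diameter at most $r$.
\end{definition}

The partition number is used only in the analysis. The following properties are immediate.
\begin{itemize}
\item[(P1)] $\chi(r)$ is non-increasing in $r$. An insertion raises it by $0$ or $1$, and a deletion lowers it by $0$ or $1$.
\item[(P2)] An $r$-separated subset of $V$ has at most $\chi(r)$ points.
\item[(P3)] If $\cl(S)\le r$, then $\chi(2r)\le|S|$. In particular, $\chi(r)>k$ implies $\Opt>r/2$.
\end{itemize}
Property (P1) plays the role that the Lazy-Updates Lemma plays in \cite{BCGLP24}.

\begin{definition}[Greedy Net]
Each point receives an independent uniform \emph{rank} in $[0,1]$ when it is inserted. The \emph{greedy net} $M(r)$ is formed by scanning $V$ in order of increasing rank and keeping a point if it is at distance greater than $r$ from all points kept so far.
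\end{definition}

Thus $M(r)$ is $r$-separated, and every other point of $V$ is within distance $r$ of a point of $M(r)$ \emph{of smaller rank}. All radii use the same ranks.

\section{Our Dynamic Algorithm (Theorem~\ref{thm:main})}\label{sec:alg}

Our algorithm, $\Main$, uses two subroutines. We first state their guarantees, and then describe and analyze the algorithm. The first subroutine comes from earlier work. The second is constructed in Section~\ref{sec:trim}.

\subsection{The Algorithm $\Net$}

The set $M(r)$ is the random greedy maximal independent set of the graph that joins points at distance at most $r$. An update to $V$ inserts or deletes one vertex of this graph, so the following two results apply.

\begin{lemma}[Theorem 1 of \cite{CHK16}]\label{lem:chk}
For every fixed $r$ and $t$, we have $\mathbb E[|\delta_t(M(r))|]\le1$.
\end{lemma}

\begin{lemma}[\cite{BEFHJMW23}; Section 4 and Theorem 4 of \cite{BEJM21}]\label{lem:net}
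For every fixed $r$ and integer $\kappa\ge2$, the $\min\{\kappa,|M(r)|\}$ points of $M(r)$ of smallest rank can be maintained in $O(\kappa\log n+\log^2n)$ expected amortized update time.
\end{lemma}

We call this algorithm $\Net$ and run it with $\kappa=2k+1$. It tells us whether $|M(r)|\le2k$, and in that case it gives us all of $M(r)$.

\subsection{The Algorithm $\Trim$}

Let $m:=\lceil4/\epsilon\rceil$ and $\gamma:=3^{1/(2m)}$. Since $m\ge4$, we have
\[
\gamma^m=\sqrt3,\qquad \sqrt3\,\gamma\le2,\qquad 2\sqrt3\,\gamma\le2\sqrt3+\epsilon .
\]
For $i\ge0$, define
\[
r_i:=\gamma^i/4,\qquad A_i:=M(r_i),\qquad K_i:=M(\sqrt3\,r_i)=M(r_{i+m}).
\]
Let $\tau=O(m\log\Delta)$ be the first index with $r_\tau\ge\Delta$. For $0\le i\le\tau$, \emph{level $i$} consists of the three nets $A_i$, $K_i$ and $K_{i+1}$. Their radii lie in $[r_i,2r_i]$, so all three are $r_i$-separated. The level is \emph{small} if each of them has at most $2k$ points. We associate the following quantities with level $i$:
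\begin{align*}
j_i&:=(|K_i|-k)^+,\\
X_i&:=(|A_i|-k)^++(|K_i|-k)^++(|K_{i+1}|-k)^+,\\
D_i&:=\min\{2k,\ j_i+|K_i\oplus K_{i+1}|\},\\
\nu_i&:=|\{u\in A_i: d(u,K_i)>r_i/2\}|,\\
\phi_i(t)&:=1+|\delta_t(A_i)|+|\delta_t(K_i)|+|\delta_t(K_{i+1})|.
\end{align*}
Here $j_i$ is the number of surplus centers in $K_i$, and $D_i$ measures the cost of moving between levels $i$ and $i+1$. Update $t$ changes each of $j_i$, $X_i$ and $|A_i\setminus K_i|$ by at most $\phi_i(t)$, and it changes $D_i$ by at most $2\phi_i(t)$. Lemma~\ref{lem:chk} gives $\mathbb E[\phi_i(t)]\le4$.

\begin{lemma}\label{lem:trim}
For each level $i$, there is a deterministic algorithm $\Trim(i)$ that reads the output of $\Net$ for the three nets of the level. After every update, it either declares the level \emph{stuck} or provides a set $S_i\subseteq V$ with $|S_i|\le k$. It has the following properties.
\begin{enumerate}
\item[(a)] If $j_i=0$, then the level is not stuck and $S_i=K_i$. Whenever the level is not stuck, $\cl(S_i)\le3r_i$ and $|S_i\oplus K_i|\le3j_i$.
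\item[(b)] If the level is stuck and small, then $\chi(r_i)\ge k+D_i/17$.
\item[(c)] Suppose that at time $t_1$ the level is not stuck and $j_i>0$. For any $t_2\ge t_1$, the sum of $|\delta_t(S_i)|$ over those $t\in(t_1,t_2]$ for which the level is stuck at neither $t-1$ nor $t$ is
\[
O\Big(\nu_i^{(t_1)}+\sum_{t_1<t\le t_2}\phi_i(t)\Big).
\]
\item[(d)] Its total running time is $O\big(k\log n\cdot\sum_{t=1}^T\phi_i(t)\big)$.
\end{enumerate}
\end{lemma}

\subsection{Our Algorithm: $\Main$}

We run $\Net$ for the radii $r_0,\dots,r_{\tau+m+1}$ and $\Trim(i)$ for every level $i$. We also keep a \emph{current level} $\ell$ and an integer $\textsc{lock}[i]$ for each level, all initially $0$. After the subroutines have processed update $t$, we perform three steps.

\begin{enumerate}
\item \emph{Descend.} While $\ell>0$, $X_{\ell-1}=0$ and $t\ge\textsc{lock}[\ell-1]$, decrease $\ell$ by one.
\item \emph{Ascend.} While level $\ell$ is stuck, do the following. If it is small, set $\textsc{lock}[\ell]:=t+\lceil D_\ell/17\rceil$. Then, in either case, increase $\ell$ by one.
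\item \emph{Output} $S:=S_\ell$.
\end{enumerate}

Level $\tau$ is never stuck, because $|K_\tau|\le1$. If Step 1 decreases $\ell$, then it ends at a level with $X_\ell=0$, which is not stuck. Hence $\ell$ moves in only one direction during an update.

\subsection{Analysis of Our Algorithm}

We treat the approximation ratio, the recourse and the update time in this order.

\medskip\noindent\textbf{Approximation ratio:}
The current level always comes with a lower bound on the optimum.

\begin{lemma}\label{lem:inv}
At every time $t$, either $\ell=0$ or $\chi(r_{\ell-1})>k$.
\end{lemma}

\begin{proof}
Let $\ell>0$. If $X_{\ell-1}>0$, the claim follows from (P2). This covers the case in which Step 2 increased $\ell$, since a stuck level $\ell-1$ has $j_{\ell-1}>0$. In the remaining case, Step 1 stopped because $t<\textsc{lock}[\ell-1]$. This lock was set to $s+\lambda$ at some time $s$, where $\lambda=\lceil D_{\ell-1}^{(s)}/17\rceil$. By Lemma~\ref{lem:trim}(b) and integrality, $\chi(r_{\ell-1})\ge k+\lambda$ at time $s$. Fewer than $\lambda$ updates have occurred since then, so (P1) gives the claim.
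\end{proof}

\begin{lemma}\label{lem:apx}
At every time, $\cl(S)\le(2\sqrt3+\epsilon)\cdot\Opt$.
\end{lemma}

\begin{proof}
If $j_\ell>0$, then $K_\ell$ is a $\sqrt3r_\ell$-separated set with more than $k$ points. By (P2) and (P3), $\Opt>\sqrt3r_\ell/2$, and so $\cl(S)\le3r_\ell\le2\sqrt3\cdot\Opt$.

If $j_\ell=0$, then $S=K_\ell$ and $\cl(S)\le\sqrt3r_\ell$. For $\ell=0$ this is less than $1$, so the cost is $0$. For $\ell>0$, Lemma~\ref{lem:inv} and (P3) give $\Opt>r_\ell/(2\gamma)$, and so $\cl(S)\le2\sqrt3\gamma\cdot\Opt$.
\end{proof}

\noindent\textbf{Recourse:}
At a given time, call level $i$ \emph{high} if $i>\ell+5m$, \emph{low} if $i<\ell-5m$, and \emph{near} otherwise. Update $t$ \emph{pays} level $i$ if $i$ is near at time $t-1$ or at time $t$. Define the budgets
\[
B_i:=\sum_{t\text{ pays }i}\phi_i(t),\qquad B:=\sum_{i=0}^\tau B_i .
\]
We will show that the total recourse is $O(B+mT)$ for every choice of the ranks. Randomness enters the recourse analysis only through the next lemma.

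\begin{lemma}\label{lem:budget}
We have $\mathbb E[B]=O(mT)$.
\end{lemma}

\begin{proof}
If $\Opt=0$, then $\ell=0$ by Lemma~\ref{lem:inv} and (P3). If $\Opt>0$, then $1\le\Opt\le\cl(S)\le3r_\ell$. In this case $\ell>0$, and Lemma~\ref{lem:inv} gives $\Opt/3\le r_\ell<2\gamma\cdot\Opt$. Thus $\ell^{(t)}$ lies in an interval of $O(m)$ levels that is determined by $V^{(t)}$. It follows that the levels paid by update $t$ lie in a set of $O(m)$ levels that does not depend on the ranks. Summing $\mathbb E[\phi_i(t)]\le4$ over this set and over $t$ proves the lemma.
\end{proof}

We next record what is known about a level that is not near.

\begin{claim}\label{cl:far}
If level $i$ is high, or if the time is $0$, then $\chi(r_i/2)\le k$ and $X_i=0$. If level $i$ is low, then $\chi(8r_i)>k$, $D_i\le2X_i$ and $|A_i\setminus K_i|\le2X_i$.
\end{claim}

\begin{proof}
At time $0$ the set $V$ is empty. Note that $\gamma^{5m}=9\sqrt3>12$. If $i$ is high, then $r_i/2\ge6r_\ell$, so $\chi(r_i/2)\le k$ by (P3) applied to $S$. Then $X_i=0$ by (P2). If $i$ is low, then $8r_i\le r_{\ell-1}$, so $\chi(8r_i)>k$ by Lemma~\ref{lem:inv}. The last two bounds now follow from Lemma~\ref{lem:useful} in Appendix~\ref{app:useful}.
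\end{proof}

\begin{lemma}\label{lem:stay}
The updates $t$ with $\ell^{(t-1)}=\ell^{(t)}=i$ have total recourse $O(B_i)$.
\end{lemma}

\begin{proof}
Fix a maximal interval $J$ of times at which $i$ is near. All updates in $J$ pay $i$, so it suffices to bound the recourse of the relevant updates in $J$ by $O(\sum_{t\in J,\,t\ge1}\phi_i(t))$. Let $t_1$ be the first time in $J$ at which $\ell=i$ and $j_i>0$, with $t_1=\infty$ if there is none.

A relevant update $t\le t_1$ in $J$ has $t-1\in J$, and hence $j_i^{(t-1)}=0$. By Lemma~\ref{lem:trim}(a), its recourse is at most $|\delta_t(K_i)|+3j_i^{(t)}\le4\phi_i(t)$.

Now let $t_1<\infty$. Let $s$ be the time just before $J$, or $s=0$ if $0\in J$, and put $W:=\sum_{s<t\le t_1}\phi_i(t)$. By Lemma~\ref{lem:trim}(c), it remains to show that $\nu_i^{(t_1)}\le3W$.

Suppose that $s=0$ or that $i$ is high at time $s$. By Claim~\ref{cl:far} and (P1), $\chi(r_i/2)\le k+W$ at time $t_1$. The set $K_i$ together with the points counted by $\nu_i$ is $(r_i/2)$-separated, and $|K_i|>k$ at time $t_1$. So (P2) gives $\nu_i^{(t_1)}\le W$.

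Otherwise $i$ is low at time $s$. Then Step 1 moved from level $i+1$ to level $i$ at some time in $(s,t_1]$, and $X_i=0$ at that time. Hence $X_i^{(s)}\le W$, and Claim~\ref{cl:far} gives $|A_i\setminus K_i|\le2W$ at time $s$. At time $t_1$ we therefore have $\nu_i\le|A_i\setminus K_i|\le3W$.
\end{proof}

We turn to the updates that change $\ell$. Update $t$ \emph{crosses} level $b$ \emph{upwards} if $\ell^{(t-1)}\le b<\ell^{(t)}$, and \emph{downwards} if $\ell^{(t)}\le b<\ell^{(t-1)}$. The crossing is \emph{paid} if $t$ pays $b$, and its \emph{cost} is $D_b^{(t)}$. One update can cross many levels, but only the paid crossings matter.

\begin{claim}\label{cl:jump}
If update $t$ crosses level $b$ without paying it, then $K_b^{(t)}=K_{b+1}^{(t)}$.
\end{claim}

\begin{proof}
Level $b$ is high at one of the times $t-1,t$ and low at the other. Let $V^-$ and $V^+$ be the point sets at these two times, respectively. By Claim~\ref{cl:far}, $V^-$ can be partitioned into at most $k$ parts of diameter at most $r_b/2$, whereas $V^+$ cannot be partitioned into at most $k$ parts of diameter at most $8r_b$. So $V^+$ is $V^-$ plus one point, and it has a partition into exactly $k+1$ parts of diameter at most $r_b/2$.

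Points in different parts are more than $2r_b$ apart, since otherwise merging two parts would leave $k$ parts of diameter at most $3r_b$. Thus no distance in $V^{(t)}\subseteq V^+$ lies in $[r_b,2r_b]$, and all radii in this range give the same greedy net.
\end{proof}

\begin{claim}\label{cl:move}
If $i=\ell^{(t-1)}$ differs from $i'=\ell^{(t)}$, then $|\delta_t(S)|\le4\phi_i(t)+7\sum_bD_b^{(t)}$, where the sum is over the paid crossings of update $t$.
\end{claim}

\begin{proof}
Let $G$ be the sum of $|K_b^{(t)}\oplus K_{b+1}^{(t)}|$ over the paid crossings. Claim~\ref{cl:jump} gives $|K_i^{(t)}\oplus K_{i'}^{(t)}|\le G$. The level $b_0:=\min\{i,i'\}$ is crossed and paid, and both $j_i^{(t)}$ and $j_{i'}^{(t)}$ are at most $j_{b_0}^{(t)}+G$. By Lemma~\ref{lem:trim}(a),
\[
|\delta_t(S)|\le3j_i^{(t-1)}+|\delta_t(K_i)|+G+3j_{i'}^{(t)}\le4\phi_i(t)+6j_{b_0}^{(t)}+7G .
\]
This proves the claim if every paid crossing has $D_b^{(t)}<2k$. Otherwise the claim follows from $|\delta_t(S)|\le2k$.
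\end{proof}

\begin{lemma}\label{lem:cross}
The total cost of all paid crossings is $O(B+mT)$.
\end{lemma}

\begin{proof}
Fix a level $b$ and a paid crossing of it at time $t$. Let $s<t$ be the latest time such that $s=0$, or $b$ is not near at time $s$, or update $s$ crosses $b$. Put $W:=\sum_{s<t'\le t}\phi_b(t')$. Every update in $(s,t]$ pays $b$, and these intervals are disjoint for different crossings of $b$. So the values $W$ add up to at most $B_b$. Moreover, $\ell^{(s)}>b$ if and only if $\ell^{(t-1)}>b$.

\emph{Upward crossings.} Here $\ell^{(s)}\le b$. So $s=0$, or $b$ is high at time $s$, or update $s$ crosses $b$ downwards. In each case $X_b^{(s)}=0$, and thus $X_b^{(t)}\le W$. The upward crossings of $b$ with $D_b^{(t)}\le4X_b^{(t)}$ therefore cost at most $4B_b$ in total.

Suppose instead that $D:=D_b^{(t)}>4X_b^{(t)}$. Since $D\le2k$, we have $X_b^{(t)}<k$, and the level is small. Hence Step 2 sets $\textsc{lock}[b]=t+\lambda$ with $\lambda=\lceil D/17\rceil$. By Lemma~\ref{lem:useful}, at time $t$,
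\[
k-\chi(8r_b)\ \ge\ \frac{D-2X_b^{(t)}}4\ >\ \frac D8\ \ge\ \lambda-1 .
\]
Consider the times in $I:=[t,t+\lambda-1]$ that are at most $T$. At these times $\chi(8r_b)\le k$ by (P1), so $b$ is not low by Claim~\ref{cl:far}. The lock keeps $\ell>b$, so $b$ is not high either. Thus $b$ is near, and all of these updates pay $b$. Since $\ell>b$ throughout, the intervals $I$ of different upward crossings of $b$ are disjoint. As $D\le17|I|$, the crossings with $I\subseteq[1,T]$ cost at most $17B_b$ in total.

At most one such crossing of $b$ has an interval that extends beyond $T$, and in that case $b$ is near at time $T$. Over all levels there are at most $10m+1$ of these crossings. Each costs at most $2k\le2T$, because an upward crossing requires more than $k$ points. Altogether, the paid upward crossings cost $O(B+mT)$.

\emph{Downward crossings.} Here $\ell^{(s)}>b$, so $s\ne0$. We have $X_b^{(t)}=0$ and $D_b^{(t)}\le D_b^{(s)}+2W$. If $b$ is not near at time $s$, then it is low, and Claim~\ref{cl:far} gives $D_b^{(s)}\le2X_b^{(s)}\le2W$. Otherwise update $s$ is a paid upward crossing of $b$ with cost $D_b^{(s)}$, and no other downward crossing uses it. So the paid downward crossings cost at most $4B$ more than the paid upward crossings.
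\end{proof}

Update $t$ always pays level $\ell^{(t-1)}$, so the terms $4\phi_i(t)$ in Claim~\ref{cl:move} add up to at most $4B$. By Lemmas~\ref{lem:stay} and~\ref{lem:cross}, the total recourse is $O(B+mT)$. By Lemma~\ref{lem:budget}, its expectation is $O(mT)=O(T/\epsilon)$.

\medskip\noindent\textbf{Update time:}
We run $O(\epsilon^{-1}\log\Delta)$ copies of each subroutine. A copy of $\Net$ takes $O(k\log n+\log^2n)$ expected amortized time. A copy of $\Trim$ takes $O(k\log n)$, by Lemma~\ref{lem:trim}(d) and $\mathbb E[\phi_i(t)]\le4$. The copies share their ranks, which does not affect the sum of these expectations. Steps 1--3 take $O(k\log n)$ time per visited level, because the test $X_i=0$ needs only the truncated nets and $D_i$ is computed only for small levels. The expected amortized update time is therefore $O(\epsilon^{-1}(k+\log n)\log n\log\Delta)$. Together with Lemma~\ref{lem:apx} and the recourse bound, this proves Theorem~\ref{thm:main}.

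\section{Removing the Surplus Centers (Lemma~\ref{lem:trim})}\label{sec:trim}

Throughout this section we fix a level $i$ and write
\[
a:=r_i,\quad A:=A_i,\quad K:=K_i,\quad K':=K_{i+1},\quad j:=j_i,\quad C:=A\cup K\cup K' .
\]
Section~\ref{sec:mark} proves the property of the common order on which $\Trim$ relies. Section~\ref{sec:trimalg} describes the algorithm and Section~\ref{sec:triman} analyzes it.

\subsection{Greedy Nets with a Common Order}\label{sec:mark}

We say that a point $z\in C$ \emph{marks} a point $u\in A$ if $a<d(z,u)\le2a$. The next lemma holds whether or not the level is small.

\begin{lemma}\label{lem:mark}
Every $u\in A\setminus(K\cap K')$ is marked by some point of $C$.
\end{lemma}

\begin{proof}
Let $N\in\{K,K'\}$ be a net that does not contain $u$. Some $v\in N$ of smaller rank than $u$ satisfies $d(u,v)\le2a$. If $d(u,v)>a$, then $v$ marks $u$. Otherwise $v\notin A$, since $A$ is $a$-separated. So some $h\in A$ of smaller rank than $v$ satisfies $d(h,v)\le a$. The ranks show that $h\ne u$, and hence $a<d(h,u)\le d(h,v)+d(v,u)\le2a$.
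\end{proof}

\subsection{The Algorithm $\Trim$}\label{sec:trimalg}

We call the points of $A$ \emph{clients} and the points of $K$ \emph{centers}. The state of $\Trim$ consists of an assignment and a family of triples. It is refreshed at every time at which the level is small, and is left untouched at other times.

\medskip\noindent\textbf{The assignment:}
Every client $u$ has a \emph{home} $\sigma(u)\in K$ with $d(u,\sigma(u))\le2a$. If some center is within distance $a/2$ of $u$, we require it to be the home of $u$. Since $A$ and $K$ are $a$-separated, the client--center pairs at distance at most $a/2$ form a matching. The \emph{load} of a center is its number of clients. A center of load $0$ is \emph{idle}, and a client whose home has load $1$ is \emph{single}.

\medskip\noindent\textbf{The triples:}
A \emph{triple} $(z,u,u')$ consists of a \emph{hub} $z\in C$ and two distinct single clients $u,u'$ within distance $2a$ of $z$. The hub may be one of the two clients. We maintain a maximal family of triples with distinct hubs and disjoint pairs of clients, and we let $Z$ be its set of hubs. A single client is \emph{free} if it belongs to none of these pairs. Maximality means that
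\begin{equation}\label{eq:max}
\text{every point of $C\setminus Z$ is within distance $2a$ of at most one free client.}
\end{equation}
A free client $u$ is \emph{safe} if $u\notin K\cap K'$ and every point that marks $u$ belongs to $Z$. One nearby hub would suffice to cover $u$. We use the stronger condition because it prevents the arrival or departure of one hub from changing the status of many clients.

\medskip\noindent\textbf{The output:}
The state defines a list of \emph{operations}:
\begin{itemize}
\item for each triple $(z,u,u')$ of the family, close $\sigma(u)$ and $\sigma(u')$ and open $z$;
\item for each idle center $c$, close $c$;
\item for each safe client $u$, close $\sigma(u)$.
\end{itemize}
An operation is identified by its type and the points that it names. The list is sorted by type, with the triples first, and then lexicographically by the ranks of these points.

If $j=0$, we set $S_i:=K$. If $j>0$, we declare the level stuck when it is not small or when the list has fewer than $j$ operations. In the remaining case we \emph{apply} the first $j$ operations: $S_i$ is obtained from $K$ by removing all points that they close and then adding all points that they open.

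\medskip\noindent\textbf{Refreshing the state:}
We compare the three nets with their versions at the previous refresh and proceed as follows.
\begin{enumerate}
\item[(R1)] Remove the departed clients. Remove the departed centers, leaving their clients unassigned. Add the new centers with load $0$, and unassign each remaining client that is within distance $a/2$ of a new center.
\item[(R2)] Assign the new and the unassigned clients, one at a time, to their nearest centers.
\item[(R3)] Discard each triple whose hub has left $C$, or one of whose clients has departed, changed its home or stopped being single.
\item[(R4)] Add triples greedily until the family is maximal.
\end{enumerate}
Since $\cl(K)\le2a$, these steps restore all the requirements on the state.

\subsection{Analysis of $\Trim$}\label{sec:triman}

\subsubsection{Approximation Ratio Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:trim}(a)]
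The case $j=0$ is immediate, so suppose that $j>0$ operations are applied. Different operations close disjoint sets of centers, and each closes one more point than it opens. Hence $|S_i|\le|K|-j=k$ and $|S_i\oplus K|\le3j$.

We claim that every client $u$ is within distance $2a$ of $S_i$. This is clear if its home is not closed. Otherwise, $u$ is a client of an applied triple or a safe client whose operation is applied. In the first case, the hub of the triple is in $S_i$. In the second case, all triples are applied because they come first in the list, so $Z\subseteq S_i$. By Lemma~\ref{lem:mark} some point marks $u$, and this point lies in $Z$ because $u$ is safe. This proves the claim. Since $\cl(A)\le a$, we get $\cl(S_i)\le3a$.
\end{proof}

We now show that a shortage of operations forces the partition number to be large.

\begin{proof}[Proof of Lemma~\ref{lem:trim}(b)]
Let $e:=\chi(a)-k$. By (P2), each of $A,K,K'$ has at most $k+e$ points, and so $j\le e$. Let $q_1$, $q_2$ and $q_3$ be the numbers of triples, idle centers and safe clients. The level is stuck and small, so $q_1+q_2+q_3<j$.

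There are $|K|-q_2$ centers of positive load, and their loads add up to $|A|$. Hence at least $2(|K|-q_2)-|A|$ clients are single. The set $U$ of free clients that are not safe therefore satisfies
\[
|U|\ \ge\ 2(|K|-q_2)-|A|-2q_1-q_3\ \ge\ 2(|K|-j)-|A|\ \ge\ k-e .
\]

Each $u\in U\setminus(K\cap K')$ is marked by some $z(u)\in C\setminus Z$, as it is not safe. The point $z(u)$ is at distance greater than $a$ from $u$. By~\eqref{eq:max}, it is at distance greater than $2a$ from every other free client. So the points $z(u)$ are distinct, and each is at distance greater than $a$ from all of $U$. Let $Y$ be the set of these points.

For each $N\in\{A,K,K'\}$, the disjoint union $U\cup(Y\cap N)$ is $a$-separated. Thus (P2) gives $|Y\cap N|\le k+e-|U|\le2e$. It follows that $|Y|\le6e$ and $|K\cap K'|\ge|U|-|Y|\ge k-7e$. Consequently,
\[
D_i\ \le\ j+|K|+|K'|-2|K\cap K'|\ \le\ e+2(k+e)-2(k-7e)\ =\ 17e .\qedhere
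\]
\end{proof}

\subsubsection{Recourse Analysis}

When a center of large load departs, many clients move at once. We pay for this with the potential
\[
\Psi:=\sum_{c\in K}(\mathrm{load}(c)-2)^+ .
\]
After a refresh we have $0\le\Psi\le\nu_i$. Indeed, a client that is not counted by $\nu_i$ is within distance $a/2$ of its home, and each center has at most one such client.

Consider one refresh, and use the superscript `$\old$' for the state after the previous one. Define
\[
F:=1+|A\oplus A^\old|+|K\oplus K^\old|+|K'\oplus (K')^\old|,\qquad \mu:=4F+\Psi^\old-\Psi .
\]
Note that $F$ is at most the sum of $\phi_i(t)$ over the updates since the previous refresh.

\begin{claim}\label{cl:assign}
We have $\mu\ge F$. The set of idle centers and the set of pairs $(u,\sigma(u))$ with $u$ single each change by $O(\mu)$ elements.
\end{claim}

\begin{proof}
Let $\Lambda:=\sum_{c}\min\{\mathrm{load}(c),2\}$, so that $\Lambda=|A|-\Psi$ when all clients are assigned. Step (R1) consists of $O(F)$ elementary changes, each of which removes a center, adds a center, or takes one client away from a center. Here we use that a new center is within distance $a/2$ of at most one remaining client. Each elementary change alters $O(1)$ elements of the two sets. Step (R1) lowers $\Lambda$ by at most $2$ per departed center, $1$ per departed client and $1$ per new center, hence by at most $2F$.

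Call an assignment in (R2) \emph{light} if the chosen center had load at most $1$. A light assignment raises $\Lambda$ by $1$ and alters $O(1)$ elements of the two sets. The other assignments affect neither $\Lambda$ nor the two sets. So the number $L$ of light assignments satisfies
\[
L\ \le\ \Lambda-\Lambda^\old+2F\ \le\ 3F+\Psi^\old-\Psi .
\]
Thus $F+L\le\mu$, and the claim follows.
\end{proof}

\begin{claim}\label{cl:ops}
Steps (R3) and (R4) discard and add $O(\mu)$ triples. The set $C\setminus Z$, the set of free clients and the list of operations each change by $O(\mu)$ elements.
\end{claim}

\begin{proof}
The hubs are distinct and the pairs of clients are disjoint, so (R3) discards $O(\mu)$ triples by Claim~\ref{cl:assign}. After (R3), only $O(\mu)$ points of $C\setminus Z$ lie outside $C^\old\setminus Z^\old$, and only $O(\mu)$ free clients were not free in the old state. By~\eqref{eq:max} for the old state, each triple added in (R4) uses up one of these points or clients. So $O(\mu)$ triples are added. The bounds for $C\setminus Z$ and for the free clients follow.

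It remains to count the changes among the operations of safe clients. Only $O(\mu)$ clients become free, stop being free, change their home while remaining free, or change their membership in $K\cap K'$. Let $u$ be any other client that is safe in exactly one of the two states. In the state where $u$ is not safe, it is free and is marked by some $z\in C\setminus Z$. In the other state, $z\notin C\setminus Z$. There are $O(\mu)$ such points $z$. By~\eqref{eq:max}, applied in the state where $z\in C\setminus Z$, each of them accounts for at most one client $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}(c)]
Let $t\in(t_1,t_2]$ be such that the level is stuck at neither $t-1$ nor $t$. If $j=0$ at one of these times, then $j\le\phi_i(t)$ at the other, and part (a) gives $|\delta_t(S_i)|\le4\phi_i(t)$.

Otherwise the level is small at both times, so there are consecutive refreshes at $t-1$ and $t$. Inserting or deleting one operation changes the set of the first $j$ operations by at most two elements, and $j$ changes by at most $F$. By Claim~\ref{cl:ops}, the set of applied operations changes by $O(\mu)$ elements. Whether a point belongs to $S_i$ depends only on its membership in $K$ and on the applied operations that open or close it. Hence $|\delta_t(S_i)|=O(\mu)$.

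The assumptions on $t_1$ imply that the level is small, and thus refreshed, at time $t_1$. Every $\mu$ is positive, and the sum of $\mu$ over \emph{all} refreshes in $(t_1,t_2]$ telescopes to at most
\[
\Psi^{(t_1)}+4\sum_{t_1<t\le t_2}\phi_i(t)\ \le\ \nu_i^{(t_1)}+4\sum_{t_1<t\le t_2}\phi_i(t).\qedhere
\]
\end{proof}

\subsubsection{Update Time Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:trim}(d)]
We store the distances between the points of $C$. Each client keeps the centers in a search tree ordered by distance, and keeps the number of points of $C\setminus Z$ that mark it. Each point of $C$ keeps the number of free clients within distance $2a$.

At a refresh, both $C$ and $C^\old$ have at most $6k$ points. When one point enters or leaves $A$, $K$, $C$, $C\setminus Z$ or the set of free clients, a scan updates the stored data in $O(k\log n)$ time. Using the counters, we can find a triple for (R4), or see that none exists, in $O(k)$ time. By the proofs of Claims~\ref{cl:assign} and~\ref{cl:ops}, a refresh has $O(\mu)$ such events. Comparing the nets, finding the at most $2k$ nearest centers in (R2), sorting the operations and forming $S_i$ take a further $O(k\log n)$ time.

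A refresh therefore takes $O(\mu k\log n)$ time. Since $\Psi=0$ initially, the values $\mu$ add up to at most $4\sum_{t=1}^T\phi_i(t)$. An update without a refresh takes $O(k)$ time.
\end{proof}

\section*{Conclusions and Future Work}

Constant recourse and $\tilde O(k)$ update time are compatible with a ratio of $2\sqrt3+\epsilon$ for fully dynamic $k$-center. We do not claim that this constant is optimal. It arises from balancing the ratio of the net $K$ against the covering radius $3a$, which in turn comes from the distance $2a$ in Lemma~\ref{lem:mark}. It would be interesting to determine the best ratio under these two constraints, and to see whether a ratio below $4$ is possible without amortization.

\appendix

\section{State-of-the-Art for Dynamic $k$-Center}\label{app:table}

Table~\ref{tab} lists the fully dynamic algorithms for general metrics that are compared in Section~\ref{sec:intro}.

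\begin{table}[h]
\centering\small
\caption{Fully dynamic $k$-center with at most $k$ centers. The column ``Bounds'' gives the type of the time and recourse guarantees.}\label{tab}
\medskip
\begin{tabular}{@{}cccccc@{}}
\toprule
Reference & Ratio & Update time & Recourse & Bounds & Adversary\\
\midrule
\cite{BEFHJMW23} & $2+\epsilon$ & $\tilde O(k/\epsilon)$ & $O(k)$ & exp.\ amortized & oblivious\\
\cite{LHGRJ24,FS25} & $O(1)$ & $\mathrm{poly}(n,\log\Delta)$ & $O(1)$ & worst-case & adaptive\\
\cite{BCGLP24} & $O(\log n\log k)$ w.h.p. & $\tilde O(k)$ & $\tilde O(1)$ & amortized & adaptive\\
\cite{BCFLP25} & $20$ w.h.p. & $\tilde O(k)$ & $O(1)$ & exp.\ amortized & oblivious\\
\cite{GS26a} & $O(1)$ w.h.p. & $\tilde O(k)$ & $O(1)$ & worst-case & adaptive\\
\midrule
Theorem~\ref{thm:main} & $2\sqrt3+\epsilon$ & $\tilde O(k/\epsilon)$ & $O(1/\epsilon)$ & exp.\ amortized & oblivious\\
\bottomrule
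\end{tabular}
\end{table}

\section{A Useful Lemma}\label{app:useful}

\begin{lemma}\label{lem:useful}
At every time, every level $i$ satisfies
\[
|A_i\setminus K_i|\le2X_i+2\big(k-\chi(8r_i)\big)\qquad\text{and}\qquad D_i\le2X_i+4\big(k-\chi(8r_i)\big).
\]
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec:trim}. Join two points of $A$ by an edge if they are within distance $3a$, and let $g$ be the number of non-isolated vertices of this graph.

The graph has a dominating set of size at most $|A|-g/2$, by the standard argument of Ore \cite{Ore62}: take the isolated vertices and, in every other component, the smaller color class of a spanning tree. This set covers $V$ within distance $4a$. So (P3) gives $g\le2(|A|-\chi(8a))$.

Let $u\in A\setminus(K\cap K')$. By Lemma~\ref{lem:mark}, some point $z$ satisfies $a<d(z,u)\le2a$. Some $u'\in A$ is within distance $a$ of $z$. Then $u'\ne u$ and $d(u,u')\le3a$, so $u$ is not isolated. Hence
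\[
|A\setminus(K\cap K')|\ \le\ g\ \le\ 2(|A|-k)+2\big(k-\chi(8a)\big),
\]
which implies the first inequality. It also gives $|K\cap K'|\ge|A|-g\ge2\chi(8a)-|A|$, and therefore
\[
|K\oplus K'|\ \le\ (|K|-k)+(|K'|-k)+2(|A|-k)+4\big(k-\chi(8a)\big).
\]
Adding $j=(|K|-k)^+$ to both sides proves the second inequality.
\end{proof}

\end{document}
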